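\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\av}{\mathrm{av}}

\begin{document}

\title{\scshape Efficient distributed inference for rare outcomes with a bounded number of cases per site}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

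\begin{abstract}
Research networks are formed to study outcomes that no single site sees often. Yet distributed algorithms that allow site-specific nuisance parameters rely on estimating them consistently, which is impossible at a site with one or two cases. We consider logistic regression over $K$ sites with a common exposure effect and a bounded number of cases per site. Intercepts, confounder effects and covariate distributions all vary across sites. In this setting the pooled maximum likelihood estimator can be inconsistent, and the exact conditional likelihood is degenerate when a confounder is continuous. We propose a surrogate conditional score that needs no estimate of the nuisance parameters. Each site transfers three vectors of the dimension of the exposure. The resulting estimator is $K^{1/2}$-consistent and asymptotically normal. Its asymptotic variance is no larger than that of an oracle who knows every covariate distribution and uses the conditional likelihood. This holds for arbitrary bounded covariates once the number of controls per site is of larger order than $(\log K/\log\log K)^q$, where $q$ is the number of continuous confounders. A local minimax bound, valid even with pooled data, shows that neither the variance nor this number of controls can be improved in general. More precisely, if the continuous confounders have a bounded density, a site with $m$ cases and $n$ controls contributes all of its oracle information when $n^m$ is of larger order than $(\log K/\log\log K)^q$, strictly less when the orders are equal, and none when $n^m$ is of smaller order.

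\bigskip
\noindent\emph{KEY WORDS}: Case-control study; conditional score; distributed inference; incidental parameters; rare outcome; two-index asymptotics
\end{abstract}

A hospital may hold records on many thousands of patients and still see only a few cases of a rare disease or adverse drug event. The effect of an exposure on such an outcome can be learned only by combining many hospitals. These usually cannot pool their records. They also differ in the patients they serve and in how they record confounders, so that little besides the exposure effect can be assumed common to all of them.

\citet{duan2022} formulated this problem as inference on a common parameter in the presence of site-specific nuisance parameters. They extended the surrogate likelihood of \citet{jordan2019} by tilting the efficient score with a density ratio. Their estimator tracks the pooled maximum likelihood estimator, and attains the Cram\'er--Rao bound when the number of sites $K$ is of smaller order than the local sample size. Bias corrections allow $K$ to approach the square of that size \citep{gu2022} or its cube \citep{li2003,sartori2003}, and higher-order orthogonalization allows any fixed power \citep{bonhomme2024}.

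All of these results require the information at each site to diverge. For a rare outcome, information is governed by the number of cases and not by the number of patients \citep{owen2007,wang2020}. \citet{duan2022} name sites with too few cases as a main motivation, and they simulate a logistic model with site-specific slopes and about six cases per site, but their theory does not cover a bounded number of cases. That regime is an incidental parameter problem in the sense of \citet{neyman1948}. The pooled estimator is then the wrong target, since it can be inconsistent however many controls are available; see Proposition~\ref{prop:mle}.

The classical remedy for sparse strata is conditioning \citep{andersen1970,breslow1981}. It removes site-specific intercepts. It fails for the slope of a continuous confounder, because the sufficient statistic then identifies the cases and leaves nothing random. One can condition approximately \citep{honore2000,barber2022}, but the resulting bias does not average out over sites and has to be made smaller than $K^{-1/2}$.

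The closest earlier constructions are the projected score of \citet{waterman1996}, which approximates a conditional score by removing finitely many nuisance directions, and the approximate functional differencing of \citet{dhaene2023}, which yields nearly unbiased estimating functions with a conjectured order of bias. We know of no result that gives efficient inference with boundedly many cases per site, site-specific slopes and unknown site-specific covariate distributions. This paper gives such a result and determines when it is possible. We project the score of the conditional logistic likelihood off polynomials whose degree grows with $K$, average over the degree, and move the result from an initial estimate to the true parameter by a density ratio. Theorem~\ref{thm:free} shows that the estimator does as well as an oracle who knows all covariate distributions, with no smoothness condition on those distributions and with only polylogarithmically many controls per site. Theorems~\ref{thm:density} and~\ref{thm:lower} give the exact order of the number of controls that a site needs, and show that access to pooled data would not reduce it.

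\section{The conditional score approach for known covariate distributions}

Let $Y$ be a binary outcome and $V=(X,U)$ the covariates. The exposure is $X\in\R^p$. The confounders are $U=(W,Z)$, where $W\in\R^r$ is categorical and may be absent, and $Z\in\R^q$, $q\ge1$, collects the remaining confounders, typically continuous ones. At site $j\in\{1,\dots,K\}$,
\[
\operatorname{logit}\pr(Y=1\mid V)=\alpha_j+\beta^\T X+\gamma_j^\T U .
\]
The true values are $\beta^*$ and $\gamma_j^*$. We condition on the outcomes, so that cohort and case-control sampling are treated together. Site $j$ then has $n_j\ge1$ controls drawn from some distribution $F_j$, and $m_j\ge1$ cases drawn from
\begin{equation}\label{eq:model}
\frac{\exp(\beta^\T x+\gamma_j^\T u)\,dF_j(x,u)}{\int\exp(\beta^\T x'+\gamma_j^\T u')\,dF_j(x',u')},
\end{equation}
all independently \citep{prentice1979}. Sites without cases are not counted in $K$.

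Let $T_j$ and $S_j$ be the sums of $X$ and of $U$ over the cases at site $j$. If $F_j$ were known, the law of the cases given $S_j$ would depend on $\beta$ alone. Its score and information at $\beta^*$ are
\begin{equation}\label{eq:J}
\xi_j=T_j-\E(T_j\mid S_j),\qquad J_j=\E(\xi_j\xi_j^\T),\qquad \bar J=\frac1K\sum_{j=1}^KJ_j .
\end{equation}
We call $\bar J^{-1}$ the oracle variance. Conditional scores are known to be efficient when the nuisance parameters are drawn from an unspecified distribution \citep{lindsay1983,vaart1988}.

Write $A_1\preceq A_2$ if $A_2-A_1$ is positive semidefinite. With expectations taken under \eqref{eq:model},
\[
m_j\,\E\{\var(X\mid U)\}\preceq J_j\preceq I^{(j)}_{\beta|\gamma},
\]
where the partial Fisher information $I^{(j)}_{\beta|\gamma}$ is the residual variance in the linear regression of $T_j$ on $S_j$. The first inequality shows that a single case is informative whenever the exposure is not determined by the confounders. The second is an equality only if $\E(T_j\mid S_j)$ is affine. Thus $\bar J^{-1}$ generally exceeds the Cram\'er--Rao bound.

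The oracle score is not available in practice. The function $\E(T_j\mid S_j)$ depends on $F_j$, about which the other sites say nothing, and we do not assume that this function is smooth.

\section{Surrogate conditional score method for unknown covariate distributions}

Consider one site and drop the index $j$. Label its $N=m+n$ patients in random order, and let $A$ be the set of cases. For each subset $B$ of $m$ patients, let $T(B)=\sum_{i\in B}X_i$ and $S(B)=\sum_{i\in B}U_i=\{S^W(B),S^Z(B)\}$. Given the covariates, the probability that $A=B$ is proportional to $\exp\{\beta^\T T(B)+\gamma^\T S(B)\}$. A function $\psi(A)$ is therefore conditionally unbiased for every $\gamma$ if and only if
\begin{equation}\label{eq:goal}
\sum_B\psi(B)\,e^{\beta^\T T(B)}\,e^{\gamma^\T S(B)}=0\qquad\text{for all }\gamma .
\end{equation}
When the sums $S(B)$ are distinct, the only solution is $\psi=0$. However, an error of $o(K^{-1/2})$ in \eqref{eq:goal} is harmless. On bounded sets, $e^{\gamma^\T s}$ is within $K^{-1+o(1)}$ of its Taylor polynomial of degree
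\[
D=\lceil\log K/\log\log K\rceil .
\]
It is thus enough to make $\psi$ orthogonal to the polynomials of degree $D$ in $S(B)$, and this does not involve $\gamma$.

For $b\in\R^p$, let $\Pi_{k,b}f$ be the fitted values in the least squares regression of a function $f(B)$ on the polynomials in $S(B)$ of total degree at most $k$. The regression runs over all subsets $B$ of size $m$, with weights $e^{b^\T T(B)}$. The fitted values are unique even when the coefficients are not. We define the surrogate conditional score by
\begin{equation}\label{eq:psi}
\psi(B;b)=T(B)-\frac1D\sum_{k=D}^{2D-1}(\Pi_{k,b}T)(B),
\end{equation}
and write $\psi_j(b)$ for its value at the observed case set of site $j$. The weights omit the unknown factor $e^{\gamma^\T S(B)}$. Averaging over the degree ensures that this omission costs no efficiency.

The score \eqref{eq:psi} is nearly unbiased only at $b=\beta^*$, whereas the sites evaluate it at an initial estimate $\bar\beta$. Multiplication by the density ratio $\exp\{(\bar\beta-\beta^*)^\T T_j\}$ corrects for this exactly. The coordinating site can therefore solve
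\begin{equation}\label{eq:U}
\tilde U(b)=\frac1K\sum_{j=1}^K\psi_j(\bar\beta)\exp\{(\bar\beta-b)^\T T_j\}=0
\end{equation}
without further communication. Let $\tilde\beta$ be the root nearest to $\bar\beta$, with $\tilde\beta=\bar\beta$ if there is none. We estimate its variance by $\hat\Omega/K$, where
\[
\hat\Omega=\hat H^{-1}\hat\Sigma(\hat H^{-1})^\T,\qquad
\hat H=\frac1K\sum_{j=1}^K\psi_j(\bar\beta)T_j^\T,\qquad
\hat\Sigma=\frac1K\sum_{j=1}^K\psi_j(\bar\beta)\psi_j(\bar\beta)^\T .
\]

The initial estimate has to be consistent, at any rate. We obtain it by matching. Site $j$ partitions the range of $S$ into cells, each consisting of one value of $S^W$ and one cube of side $n_j^{-1/(2q)}$ for $S^Z$. It divides its controls at random into $\lfloor n_j/m_j\rfloor$ disjoint groups of size $m_j$, and finds the first group $B$ for which $S(B)$ is in the same cell as $S_j$. It sets $d_j=T_j-T(B)$, or $d_j=0$ if there is no such group. With $\Theta$ a closed ball known to contain $\beta^*$, let
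\begin{equation}\label{eq:pilot}
\bar\beta=\arg\min_{b\in\Theta}\sum_{j=1}^K\log\{1+\exp(-b^\T d_j)\}.
\end{equation}

\begin{algorithm}[h]
\caption{The surrogate conditional score estimator}
\begin{algorithmic}[1]
\STATE At each site $j$, keep at most $\lceil(\log K)^{2q}\rceil$ controls, chosen at random;
\STATE At each site $j$, compute $d_j$ and send it to the coordinating site;
\STATE At the coordinating site, compute $\bar\beta$ from \eqref{eq:pilot} and broadcast it;
\STATE At each site $j$, compute and send $\psi_j(\bar\beta)$ and $T_j$;
\STATE At the coordinating site, solve \eqref{eq:U} and return $\tilde\beta$ and $\hat\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm 1 has the same pattern of communication as the one-iteration algorithm of \citet{duan2022}. Each site sends $3p$ numbers, whatever the number of confounders. The subsets need not be enumerated. The entries of the normal equations are derivatives at $(t,s)=0$ of the coefficient of $z^m$ in $\prod_i[1+z\exp\{(b+t)^\T X_i+s^\T U_i\}]$. The usual recursion for conditional logistic regression \citep{gail1981} computes them with $O(mN)$ products of truncated power series. The cap in line 1 is used only to verify a Lindeberg condition and a law of large numbers.
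\end{remark}

\begin{remark}
For a single $k$, the residual $T-\Pi_{k,b}T$ is the projected score of order $k$ of \citet{waterman1996}, formed in the conditional logistic likelihood at $\gamma=0$. \citet{li2003} and \citet{bonhomme2024} keep the order fixed and evaluate the projected score at a consistent estimate of $\gamma_j$. No such estimate exists here, and the growing order takes its place. Polynomial approximation of degree about $\log K/\log\log K$ is familiar from the estimation of nonsmooth functionals \citep{lepski1999,cai2011}.
\end{remark}

\section{Main Results}

Limits are taken as $K\to\infty$, and all parameters, distributions and sample sizes may change with $K$. We use $\|\cdot\|$ for the Euclidean and operator norms. The letters $c$ and $C$ denote positive constants that do not depend on $K$ or on the site.

\begin{assumption}[Boundedness]\label{a:bounded}
There is a constant $M\ge1$ such that, for every $j$, $m_j\le M$ and $\|\gamma_j^*\|\le M$. Under $F_j$, $\|V\|\le M$ and $W$ takes at most $M$ values. The ball $\Theta$ is fixed and contains $\beta^*$.
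\end{assumption}

Nothing else is assumed about $F_j$ in this section. It may be discrete, continuous or singular, and different sites may have disjoint supports. We begin with the pooled estimator, which maximizes the logistic likelihood over $\beta$ and all $(\alpha_j,\gamma_j)$. It can find an association where there is none.

\begin{proposition}\label{prop:mle}
Let every site have one case and $n$ controls, with $\beta^*=0$ and $\gamma_j^*=0$. Let $U=Z$ be uniform on $[-1,1]$, and let $X\in\{0,1\}$ satisfy $\pr(X=1\mid Z)=(1+Z^2)/3$. There is a $c>0$ such that, as $K,n\to\infty$ at any relative rate, with probability tending to one the pooled profile likelihood of $\beta$ is strictly decreasing on $[-c,\infty)$.
\end{proposition}

Any distributed estimator that approximates the pooled one inherits this inconsistency. The next lemma gives three finite-sample properties of \eqref{eq:psi} that avoid it. Let
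\[
\Sigma_j=\E\{\psi_j(\beta^*)\psi_j(\beta^*)^\T\},\qquad H_j=\E\{\psi_j(\beta^*)T_j^\T\}.
\]

\begin{lemma}\label{lem:site}
Under Assumption~\ref{a:bounded}, the score computed from $n_j$ controls has the following properties.
\begin{enumerate}
\item[(a)] For every $b\in\Theta$, $\ \|\E[\psi_j(b)\exp\{(b-\beta^*)^\T T_j\}]\|\le(C/D)^D$.
\item[(b)] There is a symmetric matrix $G_j$ with $\Sigma_j\preceq G_j\preceq CI_p$ and $\|H_j-G_j\|\le C/D$.
\item[(c)] $\Sigma_j\succeq J_j-C(D^q/n_j)^{1/2}I_p$.
\end{enumerate}
\end{lemma}

By (a), the bias is at most $K^{-1+o(1)}$ for any number of controls. By (b), the slope of the score is asymptotically at least its variance, although the score was built without $\gamma_j$. By (c), the projection removes little of the oracle information.

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{a:bounded} holds, that $\bar J\succeq cI_p$, and that
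\begin{equation}\label{eq:controls}
\min_j n_j\Big/\Big(\frac{\log K}{\log\log K}\Big)^q\to\infty .
\end{equation}
Then there are nonrandom matrices $\Omega_K$, with eigenvalues bounded away from zero, such that $\hat\Omega-\Omega_K=o_P(1)$ and
\[
K^{1/2}\Omega_K^{-1/2}(\tilde\beta-\beta^*)\to N(0,I_p),\qquad \Omega_K\preceq\bar J^{-1}+o(1)I_p .
\]
In particular, $K(\tilde\beta-\beta^*)^\T\hat\Omega^{-1}(\tilde\beta-\beta^*)\to\chi^2_p$ in distribution.
\end{theorem}

The theorem holds along every array that satisfies its conditions, so it is uniform over the nuisance parameters and the covariate distributions. It applies in the setting of Proposition~\ref{prop:mle}. There, one case and $\lceil\log K\rceil$ controls per site are enough for the oracle variance.

\begin{remark}
In a cohort study of a rare outcome the counts $m_j$ are roughly Poisson, and hence unbounded. If each site keeps at most $\bar m$ cases, Theorem~\ref{thm:free} applies, and the information lost is at most $\sup\|X\|^2K^{-1}\sum_jm_j1(m_j>\bar m)$. For uniformly integrable counts this is arbitrarily small when $\bar m$ is large. A site with many cases may instead be divided into several small ones.
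\end{remark}

\section{The number of controls that a site needs}

A site with $m$ cases compares its case set with about $n^m$ other subsets. These overlap heavily, and Theorem~\ref{thm:free} credits the site with only about $n$ of them. We now show that all of them count when $Z$ has a density, and that no method can do better. Define
\[
\kappa_j=n_j^{m_j}/D^q .
\]

\begin{assumption}[Continuous confounders]\label{a:density}
Under each $F_j$, $Z$ has a Lebesgue density bounded by $M$.
\end{assumption}

\begin{theorem}\label{thm:density}
Suppose that Assumptions~\ref{a:bounded} and~\ref{a:density} hold and that $\min_jn_j\to\infty$. Let $\mathcal S$ be any set of sites with $\min_{j\in\mathcal S}\kappa_j\to\infty$, and suppose that $\bar J_{\mathcal S}=K^{-1}\sum_{j\in\mathcal S}J_j\succeq cI_p$. Then the conclusions of Theorem~\ref{thm:free} hold with $\bar J_{\mathcal S}$ in place of $\bar J$.
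\end{theorem}

The algorithm is unchanged and does not use $\mathcal S$. For the converse, fix $\beta^*$ in the interior of $\Theta$ and a reference array $(\gamma_j^*,F_j)$.

\begin{assumption}[Reference distributions]\label{a:compact}
The $F_j$ belong to a fixed family that is compact in total variation.
\end{assumption}

A finite family is an example. Let $\mathcal N_K(h)$ be the set of all $(\beta,\gamma_1,F_1',\dots,\gamma_K,F_K')$ with
\[
\|\beta-\beta^*\|\le\frac{h}{K^{1/2}},\qquad
\max_j\|\gamma_j-\gamma_j^*\|\le\frac1{\log K},\qquad
\max_j\Big\|\frac{dF_j'}{dF_j}-1\Big\|_\infty\le\frac1{\log K}.
\]
By a loss we mean a bounded continuous $\ell\ge0$ on $\R^p$ with convex symmetric sublevel sets. For an estimator $\hat\beta$, let
\[
R_K(\hat\beta;\ell,h)=\sup_{\mathcal N_K(h)}\E\,\ell\{K^{1/2}(\hat\beta-\beta)\}.
\]
We say that $\hat\beta$ attains the variance $\Omega$ if $\limsup_KR_K(\hat\beta;\ell,h)\le\E\,\ell\{N(0,\Omega)\}$ for all $\ell$ and $h$.

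\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{a:bounded}--\ref{a:compact} there is a constant $C_1$ with the following property. Let
\[
a_j=C_1\kappa_j(1+\kappa_j),\qquad J_j^+=a_jJ_j(J_j+a_jI_p)^{-1},
\]
and suppose that $K^{-1}\sum_jJ_j^+\to J^+$. Then, for every loss and every estimator $\hat\beta$ based on the pooled individual-level data,
\[
\lim_{h\to\infty}\liminf_{K\to\infty}R_K(\hat\beta;\ell,h)\ \ge\ \lim_{\epsilon\downarrow0}\E\,\ell\big[N\{0,(J^++\epsilon I_p)^{-1}\}\big].
\]
\end{theorem}

The matrix $J_j^+$ tends to $J_j$ as $\kappa_j\to\infty$ and to zero as $\kappa_j\to0$. Theorems~\ref{thm:density} and~\ref{thm:lower} therefore match.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{a:bounded}--\ref{a:compact} hold and that $\min_jn_j\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that for every $L$ the proportion of sites with $1/L\le\kappa_j\le L$ tends to zero, and that $K^{-1}\sum_jJ_j1(\kappa_j>1)\to J$. If $J$ is nonsingular, then $\tilde\beta$ attains the variance $J^{-1}$, and no estimator has a smaller local asymptotic minimax risk. If $J$ is singular, no estimator is uniformly $K^{1/2}$-consistent.
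\item[(b)] Suppose that $J_j\succeq cI_p$ for all $j$ and that $\bar J\to J$. Some estimator attains the oracle variance $J^{-1}$ if and only if, for every $L$, the proportion of sites with $\kappa_j\le L$ tends to zero. In that case $\tilde\beta$ attains it.
\end{enumerate}
\end{corollary}

\begin{remark}
Let all sites have $n$ controls. If a positive proportion have a single case, (b) shows that \eqref{eq:controls} is necessary as well as sufficient, including its factor $\log\log K$. If $n=\lceil(\log K)^\rho\rceil$ for some $\rho>0$, then (a) shows that the available information is exactly
\[
\lim_{K\to\infty}\frac1K\sum_{j:\ m_j\ge q/\rho}J_j .
\]
As controls are withdrawn, sites with one case lose their information first, then sites with two cases, and so on. Categorical confounders do not affect these thresholds.
\end{remark}

\begin{remark}
The loss of information is caused by the two kinds of heterogeneity together. If the $F_j$ were known, the oracle score would apply, and if the $\gamma_j$ were known, ordinary conditional logistic regression would. The proof of Theorem~\ref{thm:lower} perturbs $\gamma_j$ and $F_j$ jointly, so that on average they imitate a change in $\beta$. Correlated perturbations of two nuisance components are also the basis of the lower bounds of \citet{robins2009}.
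\end{remark}

\section{Discussion}

A shortage of cases at individual sites does not prevent efficient inference on a common odds ratio under heterogeneity. It changes the benchmark from the Cram\'er--Rao bound to the conditional information \eqref{eq:J}, and it rules out the pooled likelihood as a target. The new benchmark is attained with two short messages from each site and a polylogarithmic number of controls.

Several questions remain. When $\kappa_j$ is of order one we have shown that information is lost, but not exactly how much. Our constants grow quickly with $M$ and $q$, and we have not studied the method numerically, so the choice of degree in small networks needs further work. At a site with one case, $T_j$ is the exposure of that patient, and a formal privacy guarantee would require secure aggregation or added noise. It would also be useful to treat censored outcomes, for which the comparison set changes from one event to the next.

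\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Appendix A: theoretical lemmas}

When only one site is involved we drop $j$. For a function $f$ of the subsets of size $m$, let $\av(f)$ be its average over these subsets, and let $\|f\|_{\av}^2=\av(\|f\|^2)$. The regression weights are bounded above and below, so $\|\Pi_{k,b}f\|_{\av}\le C\|f\|_{\av}$ for all $k$ and all $b\in\Theta$. In particular,
\begin{equation}\label{eq:norm}
\|\psi(\cdot\,;b)\|_{\av}\le C .
\end{equation}

Let $\E_0$ denote expectation when $V_1,\dots,V_N$ are independent with law $F$. Put
\[
\omega(s)=e^{\gamma^{*\T}s}\Big\{\int e^{\beta^{*\T}x+\gamma^{*\T}u}\,dF\Big\}^{-m},\qquad
\lambda(B)=e^{\beta^{*\T}T(B)}\,\omega\{S(B)\}.
\]
Then $c\le\lambda\le C$. Since the labels are random, \eqref{eq:model} gives
\begin{equation}\label{eq:change}
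\E f(A)=\E_0\,\av(\lambda f)
\end{equation}
for every integrable $f$, which may depend on all the covariates. On the range of $S$, for every $k\ge1$,
\begin{equation}\label{eq:taylor}
\omega\text{ is within }C^k/k!\text{ of its Taylor polynomial of degree }k-1 .
\end{equation}

In the first two lemmas, $e(B)$ is a fixed symmetric function of $(V_i)_{i\in B}$ with $|e|\le1$ and $\E_0\{e(B)\mid S(B)\}=0$, and $k\ge1$.

\begin{slemma}\label{s:free}
Under Assumption~\ref{a:bounded}, $\ \E_0\|\Pi_{k,0}e\|_{\av}^2\le Ck^q/N$.
\end{slemma}

\begin{slemma}\label{s:density}
Under Assumptions~\ref{a:bounded} and~\ref{a:density}, $\ \E_0\|\Pi_{k,0}e\|_{\av}^2\le C\{N^{-1/2}+(k^q/N^m)^{1/(2q+2)}\}$.
\end{slemma}

\begin{slemma}\label{s:pilot}
Under Assumption~\ref{a:bounded}, if $\min_jn_j\to\infty$ and $\bar J\succeq cI_p$, then $\bar\beta-\beta^*=o_P(1)$.
\end{slemma}

\begin{slemma}\label{s:smooth}
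Let $\Psi_j(b)=\psi_j(b)\exp\{(b-\beta^*)^\T T_j\}$ and $\Xi(b)=K^{-1/2}\sum_j\{\Psi_j(b)-\E\Psi_j(b)\}$. Under Assumption~\ref{a:bounded},
\[
\E\sup_{b\in\Theta}\|\nabla\psi_j(b)\|^2\le C,\qquad \E\sup_{b\in\Theta}\|\nabla\Xi(b)\|^2\le C .
\]
\end{slemma}

\begin{slemma}\label{s:direction}
Under Assumptions~\ref{a:bounded}--\ref{a:compact}, $C_1$ can be chosen so that the following holds for each $\epsilon>0$, all large $K$, and every site. There are finitely many pairs $(\gamma^{(l)},F^{(l)})$, $l\ge0$, with $(\gamma^{(0)},F^{(0)})=(\gamma^*,F)$, and nonrandom vectors $c_l\in\R^p$, such that
\begin{enumerate}
\item[(i)] $\|\gamma^{(l)}-\gamma^*\|\le1/\log K$ and $\|dF^{(l)}/dF-1\|_\infty\le1/(N\log K)$;
\item[(ii)] $\sum_lc_l=0$ and $\sum_l\|c_l\|\le K^{1/10}$;
\item[(iii)] $\var\{T(A)-\sum_lc_lL_l\}\preceq J_j^++\epsilon I_p$.
\end{enumerate}
Here $L_l$ is the likelihood ratio of $(\beta^*,\gamma^{(l)},F^{(l)})$ to $(\beta^*,\gamma^*,F)$ for the data of the site, and the variance is taken under the latter.
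\end{slemma}

Besides standard inequalities, we use two published results.

\medskip\noindent\emph{Volume of tubes} \citep{wongkew1993}. Let $P$ be a nonzero polynomial of degree at most $k$ on $\R^q$, and intersect its zero set with a ball of radius $R$. The $\delta$-neighbourhood of the intersection has volume at most $C_q\sum_{i=1}^q(k\delta)^iR^{q-i}$.

\medskip\noindent\emph{Local asymptotic minimax theorem} \citep[Theorem 3.11.5]{vw1996}. Suppose that, for each $h\in\R^p$, $\log(dP_{K,h}/dP_{K,0})=h^\T\Delta_K-h^\T Ih/2+o_P(1)$ and $\Delta_K\to N(0,I)$ under $P_{K,0}$, where $I$ is nonsingular. Then, for all estimators $\hat h_K$ and every loss,
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_K\ \max_{h\in\mathcal H}\E_{K,h}\,\ell(\hat h_K-h)\ge\E\,\ell\{N(0,I^{-1})\}.
\]

\section*{Appendix B: proofs of the results in the main paper}

\subsection*{Proof of Proposition~\ref{prop:mle}}

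Let $\ell_j(b)$ be the profile log-likelihood of site $j$, and give its case the index $0$. If $Z_0$ is the largest or smallest value at the site, the data are separated and $\ell_j\equiv0$. Otherwise the supremum over $(\alpha_j,\gamma_j)$ is attained at a unique point, which is smooth in $b$. The fitted probabilities satisfy $\sum_i\hat\pi_i=1$ and $\sum_i\hat\pi_iZ_i=Z_0$. Moreover $\ell_j'=X_0-\sum_i\hat\pi_iX_i$ and $0\le-\ell_j''\le\sum_i\hat\pi_iX_i^2\le1$.

At $b=0$ the $\hat\pi_i$ depend only on the $Z_i$, and are monotone in $Z_i$. Hence
\[
\E\{\ell_j'(0)\mid Z_0,\dots,Z_n\}=-v/3,\qquad v=\sum_i\hat\pi_i(Z_i-Z_0)^2 .
\]
Consider the event that $|Z_0|\le1/4$ and that each of $[-1,-3/4]$ and $[3/4,1]$ contains at least $(n+1)/10$ of the $Z_i$. Its probability tends to $1/4$. On this event, if the weights $\hat\pi_i$ outside $[-1/2,1/2]$ sum to at least $1/2$, then $v\ge1/32$. If not, some point of $[-1/2,1/2]$ has weight at least $1/(2n+2)$. By monotonicity so does every point in one of the two end intervals, and $v\ge1/80$.

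Thus $\E\ell_j'(0)\le-3c$ for some $c>0$ and all large $n$. Since $|\ell_j'|\le1$, we have $K^{-1}\sum_j\ell_j'(0)\le-2c$ with probability tending to one. The bounds on $\ell_j''$ then give $K^{-1}\sum_j\ell_j'(b)\le-c$ for all $b\ge-c$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:site}}

(a) By \eqref{eq:change}, the expectation equals $\E_0\,\av\{\psi(\cdot\,;b)\,e^{b^\T T}\omega(S)\}$. By the normal equations, it is unchanged if a polynomial of degree at most $D$ is subtracted from $\omega$. Now apply \eqref{eq:norm}, \eqref{eq:taylor} and $D!\ge(D/e)^D$.

(b) Write $\Pi_k=\Pi_{k,\beta^*}$ and $\psi^{(k)}=T-\Pi_kT$, and let
\[
G=\frac1D\sum_{k=D}^{2D-1}\E\{\psi^{(k)}(A)\psi^{(k)}(A)^\T\}.
\]
Then $G\preceq CI_p$, and $\Sigma\preceq G$ by convexity. With $\langle f,g\rangle=\av(fg^\T e^{\beta^{*\T}T})$, equation \eqref{eq:change} gives
\[
H-G=\frac1D\,\E_0\sum_{k=D}^{2D-1}\langle T-\Pi_kT,\ \omega(S)\Pi_kT\rangle .
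\]
Decompose $T=\sum_{l=0}^{2D}t_l$, where $t_0=\Pi_0T$, $t_l=(\Pi_l-\Pi_{l-1})T$ for $0<l<2D$, and $t_{2D}=T-\Pi_{2D-1}T$. These terms are orthogonal, so the numbers $b_l=(\tr\langle t_l,t_l\rangle)^{1/2}$ satisfy $\sum_lb_l^2\le C$.

For $i\ge1$, $t_l$ is a polynomial in $S$ of degree at most $l$, while $t_{l+i}$ is orthogonal to all polynomials of degree at most $l+i-1$. We may therefore subtract from $\omega$ a polynomial of degree $i-1$, and \eqref{eq:taylor} gives
\[
\|\langle t_{l+i},\omega(S)t_l\rangle\|\le\frac{C^i}{i!}\,b_lb_{l+i}.
\]
The pair $(l,l+i)$ enters the $k$th summand of $H-G$ only if $l\le k<l+i$, that is, for at most $i$ values of $k$. By the Cauchy--Schwarz inequality,
\[
\|H-G\|\le\frac1D\,\E_0\sum_{i\ge1}\frac{iC^i}{i!}\sum_lb_lb_{l+i}\le\frac CD .
\]

(c) Let $g(s)$ be a version of $\E\{T(A)\mid S(A)=s\}$ with $\|g\|\le M^2$. Put $\xi(B)=T(B)-g\{S(B)\}$ and $e=\lambda\xi$. Then $e$ is bounded, and $\E_0\{e(B)\mid S(B)\}=0$ by Bayes' formula. The function $T-\psi(\cdot\,;\beta^*)$ is a polynomial in $S$ of degree less than $2D$, and its norm $\|\cdot\|_{\av}$ is at most $C$. Write $\psi$, $T$ and $\xi$ also for the values at $A$. Since $\E(T\xi^\T)=J$, equation \eqref{eq:change} gives
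\[
\|J-\E(\psi\xi^\T)\|=\|\E_0\,\av\{(T-\psi)e^\T\}\|\le C\,\E_0\|\Pi_{2D,0}e\|_{\av}.
\]
Expanding $\E\{(\psi-\xi)(\psi-\xi)^\T\}\succeq0$, we obtain
\begin{equation}\label{eq:loss}
\Sigma\succeq\E(\psi\xi^\T)+\E(\xi\psi^\T)-J\succeq J-C\big(\E_0\|\Pi_{2D,0}e\|_{\av}^2\big)^{1/2}I_p .
\end{equation}
Apply Lemma~\ref{s:free} to each coordinate of $e$, after rescaling. \hfill$\square$

\subsection*{Proof of Theorems~\ref{thm:free} and~\ref{thm:density}}

Since $(\log K)^{2q}/D^q\to\infty$, line 1 of Algorithm 1 preserves the hypotheses of both theorems. We may therefore let $n_j$ be the number of controls kept. For Theorem~\ref{thm:free}, let $\mathcal S$ be the set of all sites. Let $\bar\Sigma$, $\bar G$ and $\bar H$ be the averages of $\Sigma_j$, $G_j$ and $H_j$ over all sites.

\emph{Step 1: the variance.} Uniformly over $j\in\mathcal S$, $\Sigma_j\succeq J_j-o(1)I_p$. For Theorem~\ref{thm:free} this is Lemma~\ref{lem:site}(c), and for Theorem~\ref{thm:density} it follows from \eqref{eq:loss} and Lemma~\ref{s:density}. The other sites have $\Sigma_j\succeq0$. By Lemma~\ref{lem:site}(b),
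\[
\bar J_{\mathcal S}-o(1)I_p\preceq\bar\Sigma\preceq\bar G\preceq CI_p,\qquad \bar H=\bar G+o(1).
\]
Hence $\Omega_K=\bar H^{-1}\bar\Sigma(\bar H^{-1})^\T$ has eigenvalues bounded away from zero, and
\[
\Omega_K=\bar G^{-1}\bar\Sigma\bar G^{-1}+o(1)\preceq\bar G^{-1}+o(1)I_p\preceq\bar J_{\mathcal S}^{-1}+o(1)I_p .
\]

\emph{Step 2: the estimating function at $\beta^*$.} We have $\tilde U(\beta^*)=K^{-1}\sum_j\Psi_j(\bar\beta)$. Since $D\log D\sim\log K$, Lemma~\ref{lem:site}(a) gives $\max_j\sup_{b\in\Theta}\|\E\Psi_j(b)\|\le K^{-1+o(1)}$. Lemmas~\ref{s:pilot} and~\ref{s:smooth} then give
\[
K^{1/2}\tilde U(\beta^*)=\Xi(\bar\beta)+o(1)=\Xi(\beta^*)+o_P(1).
\]
The covariance of $\Xi(\beta^*)$ is $\bar\Sigma+o(1)$. By \eqref{eq:norm} and the cap on the controls,
\begin{equation}\label{eq:sup}
\|\psi_j(\beta^*)\|^2\le C(m_j+n_j)^{m_j}\le K^{o(1)} .
\end{equation}
Lindeberg's condition follows, so $K^{1/2}\bar\Sigma^{-1/2}\tilde U(\beta^*)\to N(0,I_p)$.

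\emph{Step 3: the variance estimator.} By Lemmas~\ref{s:pilot} and~\ref{s:smooth}, $K^{-1}\sum_j\|\psi_j(\bar\beta)-\psi_j(\beta^*)\|^2=o_P(1)$. With \eqref{eq:sup} and Chebyshev's inequality, this gives $\hat H=\bar H+o_P(1)$ and $\hat\Sigma=\bar\Sigma+o_P(1)$. Hence $\hat\Omega=\Omega_K+o_P(1)$.

\emph{Step 4: the root.} With probability tending to one, $\|\hat H^{-1}\|\le C$ and $\tr\,\hat\Sigma\le C$. On that event, $\|\nabla\tilde U(b)+\hat H\|\le C\|b-\bar\beta\|$ whenever $\|b-\bar\beta\|\le1$. The map $b\mapsto b+\hat H^{-1}\tilde U(b)$ therefore has Lipschitz constant at most $1/2$ on a ball of fixed radius about $\bar\beta$. It moves the centre by $o_P(1)$, because $\tilde U(\bar\beta)=\tilde U(\beta^*)+o_P(1)=o_P(1)$.

By the contraction principle, with probability tending to one $\tilde U$ has exactly one root in this ball. That root is $\tilde\beta$, and $\tilde\beta-\bar\beta=o_P(1)$. Integrating $\nabla\tilde U$ from $\beta^*$ to $\tilde\beta$ gives $\tilde U(\beta^*)=\{\bar H+o_P(1)\}(\tilde\beta-\beta^*)$. Step 2 completes the proof. \hfill$\square$

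\subsection*{Proof of Theorem~\ref{thm:lower}}

Fix $\epsilon>0$ and take, at each site, the objects of Lemma~\ref{s:direction}. Let $L_l(t)$ be the likelihood ratio of $(\beta^*+t,\gamma^{(l)},F^{(l)})$ to $(\beta^*,\gamma^*,F)$. By (i) and $m\le M$, the function $L_l(t)$ and its first two derivatives are bounded by $C$ for $\|t\|\le1$. Also $L_0(0)=1$ and $\nabla L_0(0)=T-\E T$, where $T=T(A)$.

Define $\pi_l=K^{-1/3}\|c_l\|$ for $l\ge1$, $\pi_0=1-\sum_{l\ge1}\pi_l$, and $\pi_l(t)=\pi_l-t^\T c_l$. By (ii), $\sum_{l\ge1}\pi_l\le K^{-1/5}$, and the $\pi_l(t)$ are probabilities when $\|t\|\le K^{-1/3}$ and $K$ is large. For $h\in\R^p$ put $t=K^{-1/2}h$. Let $P_{K,h}$ be the law of the data when $\beta=\beta^*+t$ and the sites independently draw their nuisance pairs with probabilities $\pi_l(t)$. This is a mixture of laws in $\mathcal N_K(\|h\|)$, so the risk of $\hat\beta$ under it is at most $R_K(\hat\beta;\ell,\|h\|)$.

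The density of one site is $\bar L(t)=\sum_l\pi_l(t)L_l(t)$. Uniformly over data and sites,
\[
\bar L(0)=1+O(K^{-1/5}),\qquad
\nabla\bar L(0)=T-\E T-\sum_lc_lL_l+O(K^{-1/5}),\qquad
\nabla^2\bar L(t)=O(K^{1/10}).
\]
Let $\phi_j=\nabla\bar L(0)/\bar L(0)$ at site $j$. Then $\|\phi_j\|\le CK^{1/10}$ and
\[
\bar L(t)/\bar L(0)=1+y_j,\qquad y_j=K^{-1/2}h^\T\phi_j+\varrho_j,\qquad \varrho_j=O(K^{-9/10}).
\]
Since $\bar L(t)$ integrates to one for every $t$, both $\phi_j$ and $\varrho_j$ have mean zero under $P_{K,0}$. By (iii), the average covariance $\bar I$ of the $\phi_j$ under $P_{K,0}$ satisfies $\bar I\preceq J_\epsilon:=J^++2\epsilon I_p$ for large $K$. We have $\max_j|y_j|=O(K^{-2/5})$, and Chebyshev's inequality gives $\sum_j\varrho_j=o_P(1)$ and $\sum_jy_j^2=h^\T\bar Ih+o_P(1)$. Therefore
\[
\log\frac{dP_{K,h}}{dP_{K,0}}=K^{-1/2}\sum_jh^\T\phi_j-\frac12h^\T\bar Ih+o_P(1).
\]

Add to the data an independent $N\{(J_\epsilon-\bar I)^{1/2}h,I_p\}$ observation, which $\hat\beta$ ignores. By Lindeberg's theorem, the enlarged experiment satisfies the conditions of the local asymptotic minimax theorem with information $J_\epsilon$. Applied to $\hat h_K=K^{1/2}(\hat\beta-\beta^*)$, that theorem gives the lower bound $\E\,\ell\{N(0,J_\epsilon^{-1})\}$. By Anderson's lemma this bound is monotone in $\epsilon$. Let $\epsilon\downarrow0$. \hfill$\square$

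\subsection*{Proof of Corollary~\ref{cor:main}}

For a unit vector $v$, $v^\T J_jv$ is the minimum of $\E\{v^\T T_j-g(S_j)\}^2$ over functions with $|g|\le M^2$. Hence $J_j$ is a Lipschitz function of the law of $(T_j,S_j)$ in total variation, and it changes by $o(1)$, uniformly in $j$, over $\mathcal N_K(h)$. Assumptions~\ref{a:bounded} and~\ref{a:density} hold on $\mathcal N_K(h)$ with $2M$ in place of $M$, so Theorem~\ref{thm:density} applies along every sequence taken from these sets. By Anderson's lemma, $\tilde\beta$ attains $J^{-1}$ whenever there are sets $\mathcal S$ as in that theorem with $\bar J_{\mathcal S}\to J$ and $J$ nonsingular. We also use
\begin{equation}\label{eq:gap}
J_j^+\preceq a_jI_p,\qquad J_j-J_j^+=J_j^2(J_j+a_jI_p)^{-1}.
\end{equation}

(a) Let $L_K\to\infty$ so slowly that the proportion of sites with $1/L_K\le\kappa_j\le L_K$ tends to zero, and take $\mathcal S=\{j:\kappa_j>L_K\}$. Then $\bar J_{\mathcal S}\to J$, and $J^+=J$ by \eqref{eq:gap}. This settles the nonsingular case. If $J$ is singular, the bound of Theorem~\ref{thm:lower} equals one for the loss $\min(1,\|x\|/R)$, for every $R$. Thus $K^{1/2}(\hat\beta-\beta)$ cannot be uniformly tight.

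(b) Sufficiency follows from (a). If the condition fails, then along a subsequence a fixed positive proportion of sites have $\kappa_j\le L$. By \eqref{eq:gap}, along a further subsequence $K^{-1}\sum_jJ_j^+\to J^+\preceq J-c'I_p$ for some $c'>0$. For the loss $\min(1,\|x\|)$, the bound of Theorem~\ref{thm:lower} is then strictly greater than $\E\,\ell\{N(0,J^{-1})\}$. \hfill$\square$

\section*{Appendix C: proofs of lemmas}

\subsection*{Proof of Lemma~\ref{s:free}}

With $P$ ranging over polynomials of degree at most $k$,
\[
\|\Pi_{k,0}e\|_{\av}^2=\max_P\av\{2eP(S)-P(S)^2\}.
\]
Following \citet{hoeffding1963}, write $\av$ as an average, over permutations of the patients, of averages over $g=\lfloor N/m\rfloor$ disjoint blocks. The maximum of an average is at most the average of the maxima. Hence, for fixed disjoint $B_1,\dots,B_g$,
\[
\E_0\|\Pi_{k,0}e\|_{\av}^2\le\frac1g\,\E_0\max_P\sum_{l=1}^g\big[2e(B_l)P\{S(B_l)\}-P\{S(B_l)\}^2\big].
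\]
The maximum is the squared length of the projection of $\{e(B_l)\}_{l\le g}$ on a subspace of $\R^g$ determined by the $S(B_l)$. Since $S^W$ takes at most $M^m$ values, this subspace has dimension at most $M^m(k+1)^q$. Given the $S(B_l)$, the $e(B_l)$ are independent, with mean zero and variance at most one. The expected squared length is therefore at most this dimension. \hfill$\square$

\subsection*{Proof of Lemma~\ref{s:density}}

The bound is trivial unless $\zeta=(k^q/N^m)^{1/(q+1)}\le1$. By splitting $e$ into at most $M^m$ parts, we may assume that it vanishes unless $S^W$ equals a given value. Define the random measures
\[
\nu(O)=\av\{e\,1(S^Z\in O)\},\qquad \mu(O)=\av\{1(S^Z\in O)\}
\]
on $\R^q$. Then $|\nu|\le\mu$, and
\begin{equation}\label{eq:dual}
\|\Pi_{k,0}e\|_{\av}\le\sup\Big\{\int P\,d\nu:\ P\text{ a polynomial on }\R^q,\ \deg P\le k,\ \int P^2\,d|\nu|\le1\Big\}.
\end{equation}

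\emph{Step 1: smoothing.} Let $\delta=\zeta/k$, so that $N^{-m}\delta^{-q}=\zeta$, and let $\chi$ be the uniform density on the ball of radius $\delta$ about the origin. The squared $L^2(\R^q)$ norm $\|\nu*\chi\|_2^2$ is the average over pairs $(B,B')$ of
\[
e(B)e(B')\int\chi\{s-S^Z(B)\}\,\chi\{s-S^Z(B')\}\,ds .
\]
Disjoint pairs have expectation zero, by independence and $\E_0(e\mid S)=0$. If $B\ne B'$, then $S^Z(B)-S^Z(B')$ has density at most $M$, so the integral has expectation at most $M$. The proportion of pairs that intersect is at most $m^2/N$. If $B=B'$, the integral is at most $C\delta^{-q}$, and the proportion of such pairs is at most $CN^{-m}$. The same bounds on the integral apply to $\mu$. Thus
\begin{equation}\label{eq:l2}
\E_0\|\nu*\chi\|_2^2\le C(N^{-1}+\zeta),\qquad \E_0\|\mu*\chi\|_2^2\le C .
\end{equation}

\emph{Step 2: level sets.} Let $\Delta$ be the supremum of $|\nu(O)|$ over the sets $O=\{P>0\}$ with $\deg P\le k$ and $P\ne0$. For such a $P$, let $\mathcal T_\delta$ be the $\delta$-neighbourhood of its zeros in the ball of radius $M^2+1$. If an atom of $\nu$ lies outside $\mathcal T_\delta$, the sign of $P$ is constant on the ball of radius $\delta$ about that atom. Hence
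\[
|\nu(O)-(\nu*\chi)(O)|\le\mu(\mathcal T_\delta)\le(\mu*\chi)(\mathcal T_{2\delta})\le C\zeta^{1/2}\|\mu*\chi\|_2 .
\]
The last step uses the Cauchy--Schwarz inequality and Wongkew's bound, by which $\mathcal T_{2\delta}$ has volume at most $Ck\delta=C\zeta$. Since $\nu*\chi$ has bounded support, $|(\nu*\chi)(O)|\le C\|\nu*\chi\|_2$. Neither bound depends on $P$, so \eqref{eq:l2} gives $\E_0\Delta\le C(N^{-1/2}+\zeta^{1/2})$.

\emph{Step 3: integration over levels.} For $P$ as in \eqref{eq:dual}, $|\nu|(|P|>t)\le t^{-2}$. Therefore
\[
\int P\,d\nu=\int_0^\infty\{\nu(P>t)-\nu(-P>t)\}\,dt\le\int_0^\infty\min(2\Delta,t^{-2})\,dt=(8\Delta)^{1/2}.
\]
Hence $\|\Pi_{k,0}e\|_{\av}^2\le8\Delta$, and Step 2 gives the result. \hfill$\square$

\subsection*{Proof of Lemma~\ref{s:pilot}}

At one site, let $\mu$ be the law of $\{T(B),S(B)\}$ for a group of controls. For the cases this pair has law $e^{\beta^{*\T}t}\omega(s)\,d\mu(t,s)$. Let $\mu_i$ be the restriction of $\mu$ to the $i$th cell, let $p_i$ be its mass, and let $g=\lfloor n/m\rfloor$. There are at most $Cn^{1/2}$ cells, and $p_i(1-p_i)^g\le1/g$. The probability of finding no match is thus at most $C\sum_ip_i(1-p_i)^g\le Cn^{-1/2}$.

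On the event of a match, the sums $(t,s)$ of the cases and $(t',s')$ of the matched group have density $e^{\beta^{*\T}t}\omega(s)$ with respect to the symmetric measure
\[
\Lambda=\sum_{i:\,p_i>0}p_i^{-1}\{1-(1-p_i)^g\}\,\mu_i\otimes\mu_i .
\]
Consequently
\[
\E\,\frac{d}{1+e^{\beta^{*\T}d}}
=\int\frac{(t-t')\,e^{\beta^{*\T}(t+t')}}{e^{\beta^{*\T}t}+e^{\beta^{*\T}t'}}\,\omega(s)\,d\Lambda .
\]
The fraction is antisymmetric, so $\omega(s)$ may be replaced by $\{\omega(s)-\omega(s')\}/2$. This is $O(n^{-1/(2q)})$ within a cell, and $\Lambda$ has mass at most one. Hence the gradient at $\beta^*$ of $K^{-1}$ times the criterion in \eqref{eq:pilot} is $o_P(1)$.

The event of a match and the matched group are functions of $S(A)$, the controls and their random grouping. Given these, $T(A)$ has variance $\var\{T(A)\mid S(A)\}$. It follows that $\E(dd^\T)\succeq J-Cn^{-1/2}I_p$. Thus $K^{-1}\sum_jd_jd_j^\T\succeq cI_p$ with probability tending to one, and on that event the averaged criterion is strongly convex on $\Theta$, with a fixed modulus. Then $\|\bar\beta-\beta^*\|$ is at most $C$ times the norm of the gradient at $\beta^*$. \hfill$\square$

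\subsection*{Proof of Lemma~\ref{s:smooth}}

Fix the covariates and use the inner product of $\|\cdot\|_{\av}$. Let $\iota$ be the inclusion of the space of polynomials of degree at most $k$, regarded as functions of $B$, into the space of all functions of $B$. Let $E_b$ be multiplication by $e^{b^\T T}$. Then
\[
\Pi_{k,b}=\iota(\iota^*E_b\iota)^{-1}\iota^*E_b .
\]
For $b\in\Theta$, the eigenvalues of $\iota^*E_b\iota$ are at least $c$, and the derivatives of $E_b$ up to order $p+1$ have operator norm at most $C$. The derivatives of $\Pi_{k,b}$ up to that order therefore have operator norm at most $C$, whatever $k$ and $N$ are.

By \eqref{eq:change}, all derivatives of $\psi_j(b)$ and $\Psi_j(b)$ up to order $p+1$ have second moments at most $C$. By independence across sites, so do those of $\Xi(b)$. Apply the Sobolev inequality $\sup_\Theta|f|^2\le C\sum_{|\alpha|\le p}\int_\Theta|\partial^\alpha f|^2$ to the entries of $\nabla\psi_j$ and $\nabla\Xi$, and take expectations. \hfill$\square$

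\subsection*{Proof of Lemma~\ref{s:direction}}

Let $\epsilon\in(0,1)$. It suffices to prove (iii) with $C\epsilon$ in place of $\epsilon$. Label the cases first, so that $A$ is fixed. Put $\eta=(\log K)^{-2}$. For a vector $x$, let $\tilde x$ have coordinates $(e^{\eta x_i}-1)/\eta$. On bounded sets $\tilde x=x+O(\eta)$, and $|\tilde x_i-\tilde x_i'|\ge|x_i-x_i'|/2$ for large $K$. We construct two statistics, show that they are combinations of likelihood ratios, and then mix them.

\emph{Step 1: a statistic close to $\E\{T(A)\mid S(A)\}$.} By Assumptions~\ref{a:bounded} and~\ref{a:compact}, the possible laws of $(T,S)=\{T(A),S(A)\}$ form a totally bounded family in total variation. Take a finite net. For each law in the net, approximate $\E(T\mid S)$ in $L^2$ by a continuous function bounded by $M^2$, and approximate that function uniformly by a polynomial $P$, with $\|P\|\le M^2+1$ on the ball of radius $M^2$. Now
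\[
\E\|\E(T\mid S)-P(S)\|^2=\E\|T-P(S)\|^2-\min_{\|g\|\le M^2}\E\|T-g(S)\|^2,
\]
and both terms on the right are Lipschitz in total variation, with a constant depending only on $M$. Hence there is a finite set of polynomials, not depending on $K$, that contains for each site a $P$ making the left side at most $\epsilon^2$. Let $Q_1=P\{\tilde S(A)\}$. Its $L^2$ distance from $\E(T\mid S)$ is at most $\epsilon+o(1)$.

\emph{Step 2: a statistic that contains $T(A)$.} Let $k$ be the largest odd integer not exceeding $D/(100q)$, and let $\mathcal C_k$ be the Chebyshev polynomial of degree $k$. On $[-1,1]$, $|\mathcal C_k(y)|=|\sin(k\arcsin y)|\le\min(1,k|y|)$. Thus $\varphi(y)=\{\mathcal C_k(y)/(ky)\}^2$ is a polynomial of degree $2k-2$, with $\varphi(0)=1$ and $0\le\varphi(y)\le\min\{1,(ky)^{-2}\}$ on $[-1,1]$. The absolute values of its coefficients sum to at most $9^k$. Define
\[
u_B=\prod_{i=1}^q\varphi\Big\{\frac{\tilde S_i^Z(A)-\tilde S_i^Z(B)}{4M^2}\Big\},\qquad
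Q_2=\sum_Bu_B\tilde T(B)=\tilde T(A)+R,
\]
where $R$ is the sum over $B\ne A$.

Every $B\ne A$ contains a control. Integrating over the value of $Z$ for any one control in $B$, with all other patients fixed, shows that $u_B$ has conditional expectation at most $CD^{-q}$. Let $B'\ne A$ be a second subset. If $B'\not\subset A\cup B$, integrating first over a member of $B'\setminus(A\cup B)$ gives $\E(u_Bu_{B'})\le CD^{-2q}$. For each $B$ there are at most $4^m$ other choices of $B'$, and for these $\E(u_Bu_{B'})\le CD^{-q}$. There are at most $Cn^m$ subsets, so
\begin{equation}\label{eq:R}
\E\|R\|^2\le C_1\kappa(1+\kappa)=a
\end{equation}
for a constant $C_1\ge1$ that does not depend on $\epsilon$. This is our choice of $C_1$.

The terms of $R$ with $B\cap A=\emptyset$ depend on the cases only through $S(A)$, so they are uncorrelated with $\xi=T-\E(T\mid S)$. There are at most $Cn^{m-1}$ other terms. Therefore, uniformly over sites with $\kappa\le1/\epsilon$,
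\begin{equation}\label{eq:cross}
\|\E(\xi R^\T)\|\le Cn^{m-1}D^{-q}=C\kappa^{(m-1)/m}D^{-q/m}=o(1).
\end{equation}

\emph{Step 3: representation by likelihood ratios.} Let $\tau_0=1/(10N\log K)$. Suppose that $\|\theta\|\le1/\log K$, $|\tau|\le\tau_0$ and $0\le f\le2$. By \eqref{eq:model}, the function
\begin{equation}\label{eq:atom}
e^{\theta^\T S(A)}\prod_{i=1}^N\{1+\tau f(V_i)\}
\end{equation}
is a constant, at most $C$, times the likelihood ratio of the pair $(\gamma^*+\theta,F')$ with $dF'\propto(1+\tau f)\,dF$. This pair satisfies (i). Call the sum of the norms of the coefficients in a linear combination its cost.

Since $P$ belongs to a fixed finite set, $Q_1$ is a combination of functions \eqref{eq:atom} with $\tau=0$, and its cost is at most a fixed power of $\log K$.

Now let $\kappa\le1/\epsilon$, so that $N\le CD^q/\epsilon$. The term $u_B\tilde T(B)$ is a polynomial in $\tilde S^Z(A)$, $\tilde S^Z(B)$ and $\tilde T(B)$, the same for every $B$, of degree at most $2qk$ and cost at most $C^k$. Substituting the definition of $\tilde x$ and summing over $B$ expresses $Q_2$ as a combination of the functions
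\begin{equation}\label{eq:sym}
e^{\theta^\T S(A)}\sum_B\prod_{i\in B}f(V_i),\qquad f(v)=e^{\vartheta^\T v},\qquad \|\theta\|,\|\vartheta\|\le2qk\eta\le\frac1{\log K},
\end{equation}
at cost at most $(C/\eta)^{2qk}\le K^{1/25+o(1)}$. For large $K$, $f\le2$ on the support of $F$.

The sum in \eqref{eq:sym} is the coefficient of $\tau^m$ in $\prod_i\{1+\tau f(V_i)\}$. Markov's inequality for derivatives, applied $m$ times, shows that every polynomial $g$ of degree at most $N$ satisfies
\[
|g^{(m)}(0)|\le(N^2/\tau_0)^m\max_{|\tau|\le\tau_0}|g(\tau)| .
\]
By duality in this finite-dimensional space, $g\mapsto g^{(m)}(0)$ is a finite combination of evaluations at points of $[-\tau_0,\tau_0]$, with cost at most $(N^2/\tau_0)^m=K^{o(1)}$. Thus $Q_2$ is a combination of functions \eqref{eq:atom} at cost at most $K^{1/25+o(1)}$.

\emph{Step 4: mixing.} Let $\Gamma=J(J+aI_p)^{-1}$ if $\kappa\le1/\epsilon$, and $\Gamma=0$ otherwise. Put $Q=(I_p-\Gamma)Q_1+\Gamma Q_2$. By Step 3, $Q$ is a combination of likelihood ratios of pairs that satisfy (i). Each likelihood ratio has mean one, and $L_0=1$. Hence $Q-\E Q=\sum_lc_lL_l$ with coefficients that satisfy (ii) for large $K$.

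By Steps 1 and 2, $T(A)-Q$ differs from $(I_p-\Gamma)\xi-\Gamma R$ by at most $\epsilon+o(1)$ in $L^2$. If $\kappa\le1/\epsilon$, then \eqref{eq:R} and \eqref{eq:cross} bound the second moment matrix of the latter by
\[
(I_p-\Gamma)J(I_p-\Gamma)+a\Gamma^2+o(1)I_p=aJ(J+aI_p)^{-1}+o(1)I_p=J_j^++o(1)I_p .
\]
If $\kappa>1/\epsilon$, that matrix is $J$, and $J\preceq J_j^++C\epsilon I_p$ by \eqref{eq:gap}. In both cases $\var\{T(A)-Q\}\preceq J_j^++C\epsilon I_p$ for large $K$, uniformly over the sites. \hfill$\square$

\end{document}
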